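# The expressive power of node deletion in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to strengthen a Graph Neural Network (GNN) is to run it on every node-deleted subgraph of the input and aggregate the results. The resulting Reconstruction GNNs separate graphs that the Weisfeiler-Leman (WL) test confuses, but it has remained open whether they separate all the graphs that the test does separate. The WL reconstruction conjecture of Cotta, Morris and Ribeiro asserts that they do. In this work, we disprove the conjecture. We construct infinitely many pairs of non-isomorphic simple graphs, each identified by the WL test, whose node-deleted subgraphs can be matched into WL-equivalent pairs. The proof shows that matched subgraphs can be pooled into the same coarsened graph by operators that lose no information, so no GNN can tell them apart. Node deletion and plain message passing are therefore incomparable in expressive power.

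## 1 Introduction

GNNs built from message-passing (MP) layers distinguish at most the graphs that the WL test distinguishes, and suitable layers attain this bound [9, 15]. Subgraph GNNs aim to exceed it by processing many perturbed copies of the input [2, 5, 11]. The simplest perturbation deletes one node. It is motivated by the Kelly–Ulam conjecture, which says that a graph on at least three nodes is determined by its node-deleted subgraphs, called its *cards* [7].

Deleting nodes can reveal information. For instance, the WL test confuses a 6-cycle with two triangles, but separates their cards. It is less clear whether deleting nodes can destroy information. Cotta, Morris and Ribeiro [5] showed that GNNs run on all $k$-node subgraphs can fail where a plain GNN succeeds if $k\le\lceil n/2\rceil$. They conjectured that this cannot happen for $k=n-1$, and named this the *WL reconstruction conjecture* [5, Section 4.1]. The underlying question, whether the WL classes of the cards determine the WL class of the graph, goes back to Scheinerman and Ullman [13, Section 6.8].

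The known results on cards are positive. An argument of Nash-Williams recovers the first two rounds of the WL test from the WL classes of the cards ([10]; see [1, Lemma 4]). Arvind, Köbler and Verbitsky [1] proved that these classes also determine connectedness, and recorded the general question as open.

Our argument has a parallel in graph pooling. Bianchi and Lachi [3] showed that pooling with a row-stochastic assignment matrix conserves the sum of the node features, and hence preserves the expressive power of the preceding MP layers. Similarly, pooling along a common equitable partition certifies indistinguishability: if two graphs always yield the same pooled features, then the MP layers never separated them. We build two graphs whose cards all have such certificates, although the graphs themselves have none. Our contributions are the following.

- We prove that the WL classes of the cards do not determine the WL class of a graph, even for simple undirected graphs without features.
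- We show that this happens for graphs on which the WL test gives every node its own color. The conjecture thus fails both for separating two graphs and for identifying one graph among all others.
- We derive the consequences for existing subgraph GNNs.

## 2 Background

### 2.1 Expressive power of graph neural networks

All graphs are finite, simple and undirected, and all nodes start with the same feature. An MP layer updates the feature of a node as a function of that feature and of the multiset of its neighbors' features. The WL test is the case of injective updates, and its features are called colors.

We write $G=_{\rm WL}H$ if $G$ and $H$ have the same color histogram in every round. In that case, every MP-GNN has the same output on both graphs [9, 15]. The test *identifies* $G$ if $G=_{\rm WL}H$ implies $G\cong H$. This holds whenever the stable colors of $G$ are all distinct, since matching equal colors then gives an isomorphism.

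### 2.2 Reconstruction GNNs

An $(n-1)$-Reconstruction GNN [5] computes

$$\texttt{READOUT}\big(\{\!\{\texttt{GNN}(G-v): v\in V(G)\}\!\}\big). \tag{1}$$

We allow $\texttt{READOUT}$ to be any multiset function, and $\texttt{GNN}$ to be any function that agrees on WL-equivalent graphs. In particular, depth and width are unrestricted.

### 2.3 Graph pooling operators

A pooling operator assigns nodes to supernodes through a matrix $\mathbf S$ and reduces the features $\mathbf X$ to $\mathbf S^\top\mathbf X$. The observation behind [3, Theorem 1] is that, if the rows of $\mathbf S$ sum to one, then

$$\mathbf 1^\top(\mathbf S^\top\mathbf X)=\mathbf 1^\top\mathbf X. \tag{2}$$

We use *hard* assignments, whose columns are the indicators of the parts of a partition. The next lemma is the pooling form of the classical criterion of a common equitable partition [12].

**Lemma 1.** *Let $G_1,G_2$ have adjacency matrices $\mathbf A_1,\mathbf A_2$. Suppose that there are hard assignments $\mathbf S_1,\mathbf S_2$ with equal column sums, and a matrix $\mathbf W$, such that $\mathbf A_1\mathbf S_1=\mathbf S_1\mathbf W$ and $\mathbf A_2\mathbf S_2=\mathbf S_2\mathbf W$. Then $G_1=_{\rm WL}G_2$.*

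*Proof.* In both graphs, a node in supernode $i$ has $\mathbf W_{ij}$ neighbors in supernode $j$. By induction, the features after any stack of MP layers are $\mathbf S_1\mathbf M$ and $\mathbf S_2\mathbf M$ for a common matrix $\mathbf M$. Since $\mathbf S_1^\top\mathbf S_1=\mathbf S_2^\top\mathbf S_2$, the pooled features coincide. By (2), so do the feature sums. Apply this to one-hot encodings of the WL colors. ∎

## 3 Expressive power of node deletion

We first state the main result and explain its mechanism. We then apply it to existing architectures.

### 3.1 Failure of WL reconstruction

**Theorem 1.** *For infinitely many $n$, there are graphs $G$ and $H$ on $n$ nodes such that:*

1. *in each of $G$ and $H$, the stable WL colors of the nodes are all distinct;*
2. *$G\ne_{\rm WL}H$;*
3. *there is a bijection $\sigma:V(G)\to V(H)$ with $G-v=_{\rm WL}H-\sigma(v)$ for every $v$.*

The graphs are constructed in Section 4, and the proof is in Appendix A.

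We take $G=Z-0$ and $H=Z'-0$, where $Z$ and $Z'$ are Cayley graphs of a vector space over $\mathbb F_2$. A card of $G$ is then $Z-\{0,v\}$. Translation by $v$ exchanges the two missing nodes, so every card has a symmetry that $G$ lacks, and it can be pooled along the pairs $\{z,z+v\}$.

The edges of $Z$ and $Z'$ are defined by linear equations, and the two systems differ in one sign. On $G$ and $H$, the WL test propagates information along these equations until it has separated all nodes and found the sign. In a card, pooling superposes two complementary equations. Their union is uninformative, and the propagation stops before the sign is found. The main difficulty is to make this happen for every $v$ in one simple graph.

Some ingredients have precedents. The movable sign follows Cai, Fürer and Immerman [4], and gadgets that control the propagation of refinement appear in Grohe [6]. Cayley graphs with one node deleted were used to construct pseudosimilar nodes [8]. Symmetries that exist only in the cards underlie Stockmeyer's non-reconstructible tournaments [14], which rely on edge directions.

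### 3.2 Expressiveness of existing subgraph GNNs

**Reconstruction GNNs.** By properties 1 and 2, the WL test identifies $G$, and $G\not\cong H$. By property 3, every model of the form (1) has the same output on $G$ and $H$. The disjoint unions of their cards are also WL-equivalent. This disproves the WL reconstruction conjecture. Together with the 6-cycle example, it shows that $(n-1)$-Reconstruction GNNs and MP-GNNs are incomparable, which answers the question in [1].

**DS-GNN.** With the node-deletion policy and an MP encoder, DS-GNN [2] has the form (1). It keeps the deleted node as an isolated node, which does not affect WL-equivalence. Bevilacqua et al. add the original graph to the bag of subgraphs in order to guarantee the power of the WL test. Theorem 1 shows that the guarantee is false without this addition.

**Random node dropping.** If one uniformly random node is dropped before the MP layers, the graph-level output has the same distribution on $G$ and $H$. No number of independent runs separates them.

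**Models with aligned subgraphs.** DSS-GNN [2] and DropGNN [11] combine the features of the same node across subgraphs. They are not of the form (1), and Theorem 1 does not apply to them.

## 4 Construction

In the construction, all vector spaces are over $\mathbb F_2$, and $\langle\cdot\rangle$ denotes the span.

### 4.1 Rules and modules

Let $T$ and $B$ be vector spaces. We call the elements of $T$ *characters*, and write $t(\alpha)$ for the pairing of $t\in T$ with $\alpha$ in the dual space $T^*$. A *rule* is a pair $(t,\beta)$ of nonzero elements of $T$ and $B$.

Let $K=(K_\gamma)_{\gamma\in B}$ be a family of subspaces of $T$. Informally, $K_\gamma$ is what the WL test knows at position $\gamma$. Put

$$R(t)=\{\gamma\in B:t\in K_\gamma\}.$$

The family *respects* $(t,\beta)$ if $R(t)+\beta=R(t)$. Given also $a=(a_\gamma)_{\gamma\in B}$ with $a_\gamma\in T^*$, the pair $(K,a)$ respects $(t,\beta)$ *with jump* $\eta$ if, in addition, $t(a_\gamma+a_{\gamma+\beta})=\eta$ for all $\gamma\in R(t)$.

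A module is a set of rules that propagates all information everywhere, but stalls when any one of many pairs of rules is removed.

**Lemma 2.** *Let $X$ be the disjoint union of nonempty finite sets $X^+$ and $X^-$. There exist:*

- *a space $B^M$ of dimension $|X|+9$, containing the elements of $X$ and four further vectors $u_1,u_2,u_3,f$ as linearly independent vectors;*
- *a space $T^M$ of dimension $7|X|+70$, with nonzero characters $w$, $t_1$, $t_2$ and $t_3=t_1+t_2$;*
- *a set $\mathcal M$ of rules that contains the* breakers *$(t_m,x+u_m)$ for all $x\in X$ and $m\in\{1,2,3\}$,*

*with the following properties.*

*(a) If $K$ respects $\mathcal M$ and $K_0=T^M$, then $K_\gamma=T^M$ for all $\gamma$.*

*(b) Let $x\in X^+$, $x'\in X^-$ and $i\in\{1,2,3\}$. There is a pair $(K,a)$, invariant under $\gamma\mapsto\gamma+x+x'$, with $K_0=T^M$ and $a_0=0$. It respects with jump $0$ every rule of $\mathcal M$ other than $(t_i,x+u_i)$ and $(t_i,x'+u_i)$. It also respects the additional rule $(w,f)$, with jump $1$.*

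The proof is in Appendix B. A module has $3|X|$ breakers and serves $|X^+||X^-|$ directions $x+x'$. This quadratic gain lets us serve all directions with breakers that do not overlap. Fix $h=10^5$.

**Lemma 3.** *Let $r$ be sufficiently large, $B=\mathbb F_2^r$, and $\Omega\subset B$ with $|\Omega|\le2^r/100$. There is an integer $J$ with $(2^r-1)/h^2\le J\le5\cdot10^{-9}\,2^r$, and for each $j\le J$ there are disjoint nonempty sets $X_j^+,X_j^-\subset B$ of size at most $h$ and vectors $u_{j,1},u_{j,2},u_{j,3}$, such that:*

1. *the elements of $X_j=X_j^+\cup X_j^-$ and $u_{j,1},u_{j,2},u_{j,3}$ are linearly independent;*
2. *the vectors $x+u_{j,m}$, over all $j$, $m$ and $x\in X_j$, are distinct and lie outside $\Omega$;*
3. *every nonzero vector of $B$ lies in some $X_j^++X_j^-$.*

The proof is in Appendix C.

### 4.2 Assembling the modules

Let $D=14h+72$, and let $r$ be sufficiently large. In $B=\mathbb F_2^r$, let $e_1,\dots,e_r$ be the unit vectors, $\bar e$ the all-ones vector, and $Q$ the set of vectors of Hamming weight between $2$ and $D+3$. The size of $Q$ is polynomial in $r$. Apply Lemma 3 with $\Omega=Q\cup\{0,e_1,\dots,e_r,\bar e\}$. Then apply Lemma 2 to each $X_j^\pm$, marking the resulting objects with the subscript $j$.

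With new characters $y_j$ and $c_j$, put

$$T_j=T_j^M\oplus\langle y_j,c_j\rangle,\qquad T=\bigoplus_{j\le J}T_j,\qquad N=\dim T.$$

Let $\Theta_j$ consist of $0$, $y_j$, and a basis of $T^M_j$ containing $w_j$. Then $|\Theta_j|\le D$, and the characters $c_j+\theta$ with $\theta\in\Theta_j$ span $T_j$.

Choose distinct vectors $f_{j,\theta}$, for $j\le J$ and $\theta\in\Theta_j$, one at a time. Each avoids $\Omega$, all the vectors in item 2 of Lemma 3, and the span of $X_j$, the $u_{j,m}$, $\bar e$ and the earlier $f_{j,\theta'}$. Fewer than half of the vectors of $B$ are ever excluded, so this is possible. By linear independence, we can fix:

- a linear surjection $\pi_j:B\to B_j^M$ that sends the elements of $X_j$ and the $u_{j,m}$ to their namesakes, $f_{j,w_j}$ to $f$, and the other $f_{j,\theta}$ to $0$;
- linear functionals $\ell_{j,\theta}$ on $B$ that equal $1$ on $\bar e$ and $f_{j,\theta}$, and $0$ on $f_{j,\theta'}$ for $\theta'\ne\theta$.

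Put $U_j=\bigcap_\theta\ker\ell_{j,\theta}$. This subspace and the vectors $f_{j,\theta}$, $\theta\in\Theta_j$, together span $B$.

We say that a rule $(t,\beta)$ is *located* at $\beta$. Module $j$ receives four kinds of rules in $T_j\times B$.

1. **Breakers:** $(t_{j,m},x+u_{j,m})$ for $x\in X_j$ and $m\in\{1,2,3\}$.
2. **Probes:** $(c_j+\theta,f_{j,\theta})$ for $\theta\in\Theta_j$.
3. **Auxiliary rules**, at locations in $Q$ that are distinct within the module:
   - for each non-breaker $(t,\bar\beta)\in\mathcal M_j$, one rule $(t,\beta)$ with $\pi_j\beta=\bar\beta$;
   - for each nonzero $t\in T_j^M$, rules $(t,\beta)$ with $\beta$ ranging over some basis of $\ker\pi_j$;
   - rules $(y_j,\beta)$ over a basis of $B$, and rules $(c_j,\beta)$ over a basis of $U_j$.
4. **Markers:** $(y_j,e_i)$ whenever $j\le\nu_i$. Here $\nu_1,\dots,\nu_r\in\{2,\dots,J\}$ are distinct, and each differs from the total number of rules at every location in $Q$.

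The auxiliary rules can be placed greedily. Each choice can be made within a nonempty affine subspace of codimension at most $D+1$. Indeed, to extend a partial basis of a subspace, we take the complement in that subspace of a hyperplane containing the earlier choices. Such an affine subspace contains at least $\binom{r-D-1}{2}$ vectors of $Q$, obtained by setting exactly two free coordinates to one. A module needs only $O(r)$ locations, so an unused one always exists. The $\nu_i$ exist because $J>|Q|+r+1$.

Finally, we add the **global rule** $(c_1+\dots+c_J,\bar e)$.

Every location carries at most one rule of each module. Each breaker, each probe and the global rule is alone at its location.

### 4.3 The graphs

Give the sign $1$ to the breakers $(t_{j,1},x+u_{j,1})$ with $x\in X_j^+$, and the sign $0$ to all other rules. For $\beta\ne0$, let

$$C_\beta=\{\alpha\in T^*:t(\alpha)=\operatorname{sign}(t,\beta)\text{ for every rule }(t,\beta)\text{ located at }\beta\}.$$

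There are at most $J\le N/2$ equations, and they are independent. Hence $|C_\beta|$ is a positive multiple of $2^{N-J}$ and does not depend on the signs.

To define $C_0$, fix a basis of $T$ and identify $T^*$ with the subsets of $\{1,\dots,N\}$. Let $C_0$ consist of all three-element sets and all sets $\{p,q\}$ with $p+q>N$, where $p=q$ is allowed. Then $0\notin C_0$ and $2|C_0|\le2N^3<2^{N-J}$.

Let $Z$ be the graph on $V=T^*\times B$ in which $(\alpha,\gamma)$ and $(\alpha',\gamma')$ are adjacent when $\alpha+\alpha'\in C_{\gamma+\gamma'}$. It is simple, undirected and regular. Let $Z'$ be obtained by flipping the sign of the global rule. Our graphs are

$$G=Z-0,\qquad H=Z'-0,\qquad n=2^{N+r}-1.$$

## 5 Conclusions

We showed that running a GNN on all node-deleted subgraphs can lose information that a GNN extracts from the intact graph. The proof gives a certificate of indistinguishability for every card. An architecture that encodes the cards independently therefore needs another source of information, such as the original graph, to be as expressive as the WL test in the worst case.

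The result has three limitations. First, the graphs are dense and extremely large, and the smallest counterexample is unknown. Second, we prove that matched cards are WL-equivalent, not that they are isomorphic, so the Kelly–Ulam conjecture is unaffected. Third, we do not treat the deletion of edges or of several nodes at once.

# Appendices

## A Proof of Theorem 1

Call $T^*\times\{\gamma\}$ the *fiber* $\gamma$. Let $\chi_{t,\gamma}:V\to\mathbb R$ equal $(-1)^{t(\alpha)}$ at $(\alpha,\gamma)$ and vanish on the other fibers. The adjacency operator of $Z$ is $\mathbf A=\sum_\beta\mathbf A_\beta$, where

$$(\mathbf A_\beta F)(\alpha,\gamma)=\sum_{\alpha'\in C_\beta}F(\alpha+\alpha',\gamma+\beta).$$

Therefore

$$\mathbf A_\beta\chi_{t,\gamma}=\widehat C_\beta(t)\,\chi_{t,\gamma+\beta},\qquad\widehat C_\beta(t)=\sum_{\alpha\in C_\beta}(-1)^{t(\alpha)}. \tag{3}$$

For $\beta\ne0$, the coefficient $\widehat C_\beta(t)$ vanishes unless $t$ is the sum of the characters of some set of rules located at $\beta$. In that case it equals $(-1)^\varepsilon|C_\beta|$, where $\varepsilon$ is the sum of their signs. We write $\mathbf A'$ for the adjacency operator of $Z'$.

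### A.1 Properties 1 and 2

Let $\delta_0$ be the indicator of the node $0$. Call a pair $(F,F')$ of real functions on $V$ *derivable* if it arises from $(\delta_0,\delta_0)$ by repeating two operations:

- passing from $(F,F')$ to $(\mathbf AF,\mathbf A'F')$;
- applying one function $\mathbb R^m\to\mathbb R$ pointwise to the first components, and also to the second components, of $m$ derivable pairs.

Extend the stable colorings of $G$ and $H$ to $Z$ and $Z'$ by giving $0$ a new color. Since $Z$ and $Z'$ are regular of the same degree, the degree of a node in $G$ or $H$ tells whether it is adjacent to $0$. The extended colorings are therefore stable. By induction, the components of a derivable pair are constant on the color classes of $G$ and $H$, respectively.

If $G=_{\rm WL}H$, the extended colorings also have the same class sizes and the same neighbor counts between classes. Then $F$ and $F'$ are the same function of the color, and

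$$\sum_{z\in V}F(z)=\sum_{z\in V}F'(z). \tag{4}$$

Let $K_\gamma$ be the set of $t\in T$ for which $(\chi_{t,\gamma},\chi_{t,\gamma})$ is derivable. It is closed under addition, because $\chi_{t,\gamma}\chi_{t',\gamma}=\chi_{t+t',\gamma}$.

**Step 1: $K_0=T$.** Write $\widehat C_0(t)=|C_0|-2\mu(t)$, where $\mu(t)$ counts the $\alpha\in C_0$ with $t(\alpha)=1$. We have $\mu(0)=0$. For the $p$-th basis character,

$$\mu=\binom{N-1}2+p\le N^2/2.$$

A character of weight $m\ge2$ has $\mu\ge m\binom{N-m}2+\binom m3$. This is at least $(9/16-o(1))N^2$ if $m\le N/4$, and of order $N^3$ otherwise. So each basis character $t$ has a value $\widehat C_0(t)$ shared by no other character. This remains true modulo $2^{N-J}$, since $2|C_0|<2^{N-J}$.

The functions $(\alpha,\gamma)\mapsto(-1)^{t(\alpha)+\xi(\gamma)}$, for $t\in T$ and $\xi\in B^*$, form an eigenbasis of both $\mathbf A$ and $\mathbf A'$. By (3), in both cases the eigenvalue is an integer congruent to $\widehat C_0(t)$ modulo $2^{N-J}$.

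Fix a basis character $t$. Take a polynomial $P$ that equals $1$ on the eigenvalues of $\mathbf A$ and $\mathbf A'$ congruent to $\widehat C_0(t)$, and $0$ on their other eigenvalues. Both $P(\mathbf A)$ and $P(\mathbf A')$ are the orthogonal projection onto the real span of $\{\chi_{t,\gamma}:\gamma\in B\}$. Thus

$$P(\mathbf A)\delta_0=P(\mathbf A')\delta_0=2^{-N}\chi_{t,0}.$$

Hence $K_0$ contains a basis of $T$, and $K_0=T$.

**Step 2: $0\in K_\gamma$ for every $\gamma$.** Both $\mathbf A\chi_{0,\gamma}$ and $\mathbf A'\chi_{0,\gamma}$ equal $|C_\beta|$ on the fiber $\gamma+\beta$. By the choice of the markers, $|C_\beta|=2^{N-\nu_i}$ holds exactly when $\beta=e_i$. Testing for this value shows that $0\in K_\gamma$ implies $0\in K_{\gamma+e_i}$. The claim follows, so each $K_\gamma$ is a subspace.

**Step 3: $K_\gamma=T$ for every $\gamma$.** Let $(t,\beta)$ be a rule other than the global one. By (3),

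$$\chi_{0,\gamma+\beta}\cdot\mathbf A\chi_{t,\gamma}=\widehat C_\beta(t)\chi_{t,\gamma+\beta},$$

and the same holds for $\mathbf A'$ with the same nonzero coefficient. So $K$ respects every such rule.

The rules along $\ker\pi_j$ show that $K_\gamma\cap T_j^M$ depends only on $\pi_j\gamma$. The resulting family on $B_j^M$ respects $\mathcal M_j$, so Lemma 2(a) gives $T_j^M\subseteq K_\gamma$ for all $\gamma$. The auxiliary rules for $y_j$ give $R(y_j)=B$. The probes and the auxiliary rules for $c_j$ now make $R(c_j)$ invariant under all the $f_{j,\theta}$ and under $U_j$. These span $B$, so $R(c_j)=B$.

The functions $\chi_{t,\gamma}$ separate the points of $V$, which proves property 1. For property 2, let $c=\sum_jc_j$. The global rule has opposite signs in $Z$ and $Z'$. Applying (3) to $\chi_{c,0}$ and restricting to the fiber $\bar e$ therefore shows that $(\chi_{c,\bar e},-\chi_{c,\bar e})$ is derivable. By Step 3, so is $(\chi_{c,\bar e},\chi_{c,\bar e})$. Their product $(\chi_{0,\bar e},-\chi_{0,\bar e})$ violates (4). Hence $G\ne_{\rm WL}H$.

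### A.2 Property 3

**Moving the sign.** Let $Z^{j,\theta}$ be obtained from $Z$ by flipping only the sign of the probe $(c_j+\theta,f_{j,\theta})$. Let $c_j^*\in T^*$ equal $1$ on $c_j$ and vanish on $T_j^M$, on $y_j$ and on the other summands $T_{j'}$. Consider the linear involution

$$\Psi_{j,\theta}(\alpha,\gamma)=(\alpha+\ell_{j,\theta}(\gamma)c_j^*,\gamma).$$

It changes the sign of a rule $(t,\beta)$ by $t(c_j^*)\ell_{j,\theta}(\beta)$. This equals $1$ exactly for that probe and for the global rule. So $\Psi_{j,\theta}$ is an isomorphism $Z^{j,\theta}\to Z'$. It preserves every fiber and fixes the fiber $0$ pointwise.

**Nodes in the fiber $0$.** Let $v=(\alpha_0,0)$ with $\alpha_0\ne0$. The probe characters span $T$, so $(c_j+\theta)(\alpha_0)=1$ for some $j$ and $\theta$. Flipping this probe translates $C_{f_{j,\theta}}$ by $\alpha_0$. The adjacency operators of $Z$ and $Z^{j,\theta}$ therefore agree on the functions invariant under translation by $v$, and they preserve this space of functions.

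Thus the supernodes $\{z,z+v\}$ satisfy the hypotheses of Lemma 1 for $Z$ and $Z^{j,\theta}$. The hypotheses persist when the whole supernode $\{0,v\}$ is deleted. Hence

$$G-v=_{\rm WL}Z^{j,\theta}-\{0,v\}\cong H-v.$$

We set $\sigma(v)=v$.

**Nodes in a fiber $b\ne0$.** Fix $j$, $x\in X_j^+$ and $x'\in X_j^-$ with $b=x+x'$. These choices depend only on $b$. Write $\widetilde Z=Z^{j,w_j}$, with adjacency operator $\widetilde{\mathbf A}$. We claim that, for every $v=(\alpha_0,b)$,

$$Z-\{0,v\}=_{\rm WL}\widetilde Z-\{0,v\}. \tag{5}$$

Setting $\sigma=\Psi_{j,w_j}$ on the fiber $b$ then completes the bijection and the proof.

For $m\in\{1,2,3\}$, consider the element of $\mathbb F_2$

$$t_{j,m}(\alpha_0)+\operatorname{sign}(t_{j,m},x+u_{j,m})+\operatorname{sign}(t_{j,m},x'+u_{j,m}).$$

These three elements sum to $1$, because $t_{j,1}+t_{j,2}+t_{j,3}=0$ and exactly one of the six signs is $1$. Choose an index $i$ for which the element is $1$, and put $\beta_1=x+u_{j,i}$ and $\beta_2=x'+u_{j,i}=\beta_1+b$. Then $C_{\beta_1}$ and $C_{\beta_2}+\alpha_0$ are complementary halves of $T^*$. So every $v$-invariant function $F$ satisfies

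$$\big((\mathbf A_{\beta_1}+\mathbf A_{\beta_2})F\big)(\alpha,\gamma)=\sum_{\alpha'\in T^*}F(\alpha',\gamma+\beta_1), \tag{6}$$

and the same holds in $\widetilde Z$.

Let $(K^M,a^M)$ be given by Lemma 2(b) for $x,x',i$. Define a new family

$$K_\gamma=K^M_{\pi_j\gamma}\oplus\langle y_j,c_j\rangle\oplus\bigoplus_{j'\ne j}T_{j'}.$$

Let $a_\gamma$ equal $a^M_{\pi_j\gamma}$ on $T_j^M$ and vanish on $y_j$, $c_j$ and the other $T_{j'}$. Both $K$ and $a$ are $b$-periodic, with $K_0=T$ and $a_0=0$. The pair $(K,a)$ respects all rules not located at $\beta_1$ or $\beta_2$:

- The global rule, the rules of other modules, and the rules with character $y_j$ or $c_j$ have $R(t)=B$ and $t(a_\gamma)=0$. Their jump is $0$.
- Rules located in $\ker\pi_j$ have jump $0$, because $K$ and $a$ factor through $\pi_j$.
- The remaining rules that come from $\mathcal M_j$ have jump $0$ by Lemma 2(b).
- The probe $(c_j+w_j,f_{j,w_j})$ has jump $1$ by Lemma 2(b).

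In each case, the jump is the difference between the signs of the rule in $Z$ and $\widetilde Z$.

Let $\mathcal F$ be the real span of $\{\chi_{t,\gamma}:\gamma\in B,\ t\in K_\gamma\}$. Define the permutation operator $(\Phi F)(\alpha,\gamma)=F(\alpha+a_\gamma,\gamma)$, so that $\Phi\chi_{t,\gamma}=(-1)^{t(a_\gamma)}\chi_{t,\gamma}$.

Let $\beta\notin\{0,\beta_1,\beta_2\}$ and $t\in K_\gamma$, with $\widehat C_\beta(t)\ne0$. Then $t$ is a sum of characters of rules at $\beta$. Each summand lies in $K_\gamma$, because $K_\gamma$ is a direct sum over the modules and $\beta$ carries either at most one rule per module or the global rule alone. Hence $t\in K_{\gamma+\beta}$, and $t(a_\gamma+a_{\gamma+\beta})$ is the total sign difference of these rules. By (3),

$$\mathbf A_\beta\mathcal F\subseteq\mathcal F,\qquad\widetilde{\mathbf A}_\beta\Phi=\Phi\mathbf A_\beta\ \text{ on }\mathcal F. \tag{7}$$

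This also holds for $\beta=0$, since $\mathbf A_0=\widetilde{\mathbf A}_0$ and $\Phi$ are diagonal in the basis $\chi_{t,\gamma}$.

Let $\mathcal F_v$ consist of the $v$-invariant functions in $\mathcal F$. The right side of (6) is constant on fibers, so it lies in $\mathcal F$ and is fixed by $\Phi$. It is also unchanged if $F$ is replaced by $\Phi F$, which is again $v$-invariant. Since $\mathbf A$ commutes with translations, (6) and (7) give

$$\mathbf A\mathcal F_v\subseteq\mathcal F_v,\qquad\widetilde{\mathbf A}\Phi=\Phi\mathbf A\ \text{ on }\mathcal F_v. \tag{8}$$

The space $\mathcal F$ consists of the functions that are constant on each cell $(\alpha+K_\gamma^\perp)\times\{\gamma\}$. Translation by $v$ permutes these cells. Merge each cell with its translate to form a supernode, and let $\mathbf S$ be the assignment matrix. Its columns form a basis of $\mathcal F_v$. By (8), there is a matrix $\mathbf W$ with

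$$\mathbf A\mathbf S=\mathbf S\mathbf W,\qquad\widetilde{\mathbf A}(\Phi\mathbf S)=(\Phi\mathbf S)\mathbf W.$$

The matrix $\Phi\mathbf S$ is a hard assignment with the same column sums as $\mathbf S$. Since $K_0=K_b=T$ and $a_0=a_b=0$, the set $\{0,v\}$ is a supernode with the same index in both. Deleting it and applying Lemma 1 proves (5). ∎

## B Proof of Lemma 2

**The module.** Let $E$ have the basis $\mathcal B=X\cup\{u_1,u_2,u_3,p_1,p_2,p_3,f\}$, and let $B^M=E\oplus\langle d_1,d_2\rangle$. Put

$$q_0=0,\qquad q_m=p_m+\sum_{x\in X^+}(x+u_m),\qquad\Delta=\{d_1,d_2\}\cup(d_1+\mathcal B).$$

Let $T^0$ have the basis $\Gamma=\{s_0,s_1,s_2,s_3,t_1,t_2,w\}$. For each $g\in\Gamma$ and $\delta\in\Delta$, introduce a new basis character $o_{g,\delta}$, called a *key*. It has type 2 if $\delta=d_2$, and type 1 otherwise. Let $O_1$ and $O_2$ be spanned by the keys of each type, and let $T^M=T^0\oplus O_1\oplus O_2$. The dimensions are as stated.

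The set $\mathcal M$ consists of the following rules.

- **Chain rules**, for $m=1,2,3$:
$$(s_{m-1},\,q_{m-1}+p_m),\quad(s_{m-1}+t_m,\,p_m),\quad(t_m,\,x+u_m)\ \ (x\in X),\quad(t_m+s_m,\,q_m).$$
- **Key rules** $(o,\beta)$, for all nonzero $\beta$ in the *hyperplane of $o$*. This is $E+\langle d_2\rangle$ for a key of type 1, and $E+\langle d_1\rangle$ for a key of type 2.
- **Links** $(o+o',\,d_1+d_2)$, for keys $o,o'$ of different types.
- **Locks** $(g+o_{g,\delta},\,\delta)$, for $g\in\Gamma$ and $\delta\in\Delta$.
- The **trigger** $(s_3+o_{s_3,d_1}+o_{w,d_1},\,d_1+q_3)$.

**Proof of (a).** Since $K_0=T^M$, every rule $(t,\beta)$ gives $t\in K_\beta$. If $s_{m-1}\in K_{q_{m-1}}$, the chain rules give in turn

$$s_{m-1}\in K_{p_m},\qquad t_m\in K_{p_m},\qquad t_m\in K_{q_m},\qquad s_m\in K_{q_m}.$$

Hence $s_3\in K_{q_3}$. All keys lie in $K_{q_3}$, so a lock gives $s_3+o_{s_3,d_1}\in K_{d_1+q_3}$. The trigger then gives $o_{w,d_1}\in K_{d_1+q_3}$.

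By the key rules, $R(o)=B^M$ as soon as $R(o)$ contains a point outside the hyperplane of $o$. This applies to $o_{w,d_1}$. Through the links, it then applies to all keys of type 2, and then to all keys of type 1. The locks now make $R(g)$ invariant under $\Delta$ for each $g\in\Gamma$. Since $\Delta$ spans $B^M$, (a) follows.

**Proof of (b): the family on $E$.** Put $b=x+x'$. Let $\ell$ be the functional on $E$ that equals $1$ on $x$ and $x'$, and $0$ on the rest of $\mathcal B$. Let $Y_m=\langle X+u_m\rangle$. Any two of the $Y_m$ intersect in the space $E_0$ of sums of evenly many elements of $X$, and $b\in E_0$.

Define the following $b$-periodic subsets of $E$, for $m=1,2,3$.

| Character $t$ | Set $\rho(t)$ |
|---|---|
| $t_m$, $m<i$ | $Y_m\cup(p_m+Y_m)$ |
| $t_i$ | $Y_i\cup(p_i+(Y_i\cap\ker\ell))$ |
| $t_m$, $m>i$ | $Y_m$ |
| $s_{m-1}$, $m\le i$ | $\langle b,q_{m-1},p_m\rangle$ |
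| $s_{m-1}$, $m>i$ | $\langle b,q_{m-1}+p_m\rangle$ |
| $s_{m-1}+t_m$ | $\langle b,p_m\rangle$ |
| $t_m+s_m$ | $\langle b,q_m\rangle$ |
| $s_3$ | $\langle b\rangle$ |
| $w$ | $\langle b,f\rangle$ |

For $\gamma\in E$, let $K^0_\gamma$ be spanned by the tabulated characters $t$ with $\gamma\in\rho(t)$. Note that $q_i\notin\rho(t_i)$, because $\ell(q_i+p_i)=1$. Sorting $\gamma$ by its coordinates along $p_1,p_2,p_3,f$, we find that these characters are:

- all tabulated characters, if $\gamma\in\langle b\rangle$;
- $t_1,t_2,t_3$, if $\gamma\in E_0\setminus\langle b\rangle$;
- $s_{m-1},\ t_m,\ s_{m-1}+t_m$, if $\gamma\in p_m+\langle b\rangle$ with $m\le i$;
- $t_m,\ s_m,\ t_m+s_m$, if $\gamma\in q_m+\langle b\rangle$ with $m<i$;
- at most one character, otherwise.

In no case does the span contain a further tabulated character. So, for tabulated $t$, we have $t\in K_\gamma^0$ exactly when $\gamma\in\rho(t)$.

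**Extension to $B^M$.** Count the trigger as a lock. Every lock then has the form $(g+\kappa,\delta)$, with $g\in\Gamma$ and $\kappa$ a sum of keys. Call it *active* at $\gamma$ if $\gamma\in\delta+\rho(g)$. Let $L_\gamma$ be spanned by the characters of the locks active at $\gamma$, and set

$$K_\gamma=\begin{cases}K^0_\gamma+O_1+O_2,&\gamma\in E,\\ L_\gamma+O_2,&\gamma\in d_1+E,\\ L_\gamma+O_1,&\gamma\in d_2+E,\\ \text{the span of the link characters},&\gamma\in d_1+d_2+E.\end{cases}$$

This family is $b$-periodic, and $K_0=T^M$.

Locks active at the same point use disjoint sets of keys. Indeed, the trigger is active only on $d_1+q_3+\langle b\rangle$, whereas the two locks that share a key with it are active only within $d_1+\langle b,f\rangle$.

Let $\gamma\in d_1+E$. By this disjointness, an element of $L_\gamma$ is determined by its $O_1$-component, and this component is a single key only for the ordinary lock of that key. So $K_\gamma$ contains no nonzero element of $T^0$ and no key of type 1. It therefore contains no link character and no character of a lock with $\delta=d_2$.

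Nor does it contain the character of any other inactive lock. This is immediate for ordinary locks. The $O_1$-component of an inactive trigger could only come from the sum of two ordinary locks, whose $T^0$-component is $s_3+w\ne s_3$.

The same reasoning applies on $d_2+E$, with the types exchanged and no trigger. On $d_1+d_2+E$, every element of $K_\gamma$ is a sum of evenly many keys. Altogether:

- $R(t)=\rho(t)$ for every tabulated $t$;
- $R(o)$ is the hyperplane of $o$, for every key $o$;
- $R(o+o')=E+\langle d_1+d_2\rangle$ for every link;
- $R(g+\kappa)=\rho(g)\cup(\delta+\rho(g))$ for every lock $(g+\kappa,\delta)$.

Thus $K$ respects the key rules, the links and the locks. By the table, it respects $(w,f)$ and every chain rule other than the two excluded breakers. For the breakers of $t_i$, this uses $\ell(x''+u_i)=0$ for $x''\in X\setminus\{x,x'\}$.

**The jumps.** Define $a_\gamma$ on the basis of $T^M$ by

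$$w(a_\gamma)=1\iff\gamma\in f+\langle b\rangle,\qquad o_{w,\delta}(a_\gamma)=1\iff\gamma\in\delta+f+\langle b\rangle,$$

with all other values zero. Then $a$ is $b$-periodic and $a_0=0$. Since $R(w)=\langle b,f\rangle$, the rule $(w,f)$ has jump $1$.

For a lock $(w+o_{w,\delta},\delta)$, the value of its character on $a_\gamma$ is the indicator of $f+\langle b,\delta\rangle$. This set is $\delta$-periodic, so the jump is $0$. For every other rule $(t,\beta)\in\mathcal M$, including the trigger, the sets $R(t)$ above show that $t(a_\gamma)=0$ throughout $R(t)$. This proves (b). ∎

## C Proof of Lemma 3

We choose the modules one at a time. Suppose that fewer than $5\cdot10^{-9}\,2^r$ have been chosen, and that $M>0$ nonzero vectors are not yet covered as in item 3. Call a vector *occupied* if it lies in $\Omega$ or is one of the vectors $x+u_{j,m}$ chosen so far. Each module occupies at most $6h$ vectors, so fewer than $2^r/20$ vectors are occupied.

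Draw a uniformly random linearly independent tuple of $2h+3$ vectors. Split it into sets $X^+,X^-$ of size $h$ and vectors $u_1,u_2,u_3$. Discard each $x\in X^+\cup X^-$ for which some $x+u_m$ is occupied.

Fix an uncovered $b\ne0$, and fix positions for $x\in X^+$ and $x'\in X^-$ in the tuple. The event $x+x'=b$ has probability $1/(2^r-1)$. Conditioned on it, each of the six vectors $x+u_m$ and $x'+u_m$ is uniform on $B\setminus\langle b\rangle$, by invariance under the linear automorphisms fixing $b$. So both $x$ and $x'$ are kept with conditional probability at least

$$1-\frac{6\cdot2^r/20}{2^r-2}>\frac12.$$

The $h^2$ sums $x+x'$ are distinct. The expected number of newly covered vectors is therefore at least $h^2M/2^{r+1}$. Choose an outcome that covers at least this many. It covers at least one, so both retained sets are nonempty, and items 1 and 2 continue to hold.

After $\lceil2^{r+2}h^{-2}\ln h\rceil$ steps, at most $2^r/h^2$ vectors remain uncovered, and each later step covers at least one more. The process ends with

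$$J\le2^r(4\ln h+1)/h^2+1<5\cdot10^{-9}\,2^r,$$

so the assumption on the number of modules holds throughout. Finally, a module covers at most $h^2$ vectors, which gives $J\ge(2^r-1)/h^2$. ∎
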